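# A TRICHOTOMY FOR THE EXACT REDUCTION OF PASSIVE MONOTONE NETWORKS

Claude

*Autonomous unpublished manuscript*

Consider single-commodity networks whose edges obey potential-flow relations from a prescribed set, each relation being maximal monotone and containing the origin. We show that these networks have exact equivalents of size bounded in terms of the number of terminals if and only if the relations are all of shortest path type, all of maximum flow type, or all linear. For every other set the bound fails on planar networks with four terminals, even if the replacement may be any separable convex program. Three terminals suffice unless the relations are power laws with a common exponent. Moreover, any such set that is closed under series and parallel reductions, and under either the delta-wye or the wye-delta transformation, lies in one of the same three families.

*Subject classifications:* Networks/graphs, theory: exact reduction of multiterminal networks. Networks/graphs, flow algorithms: limits of the delta-wye method. Programming, convex: separable descriptions.

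---

Let a *law* be a closed convex function $\varphi:\mathbb R\to[0,\infty]$ with $\varphi(0)=0$. An edge with law $\varphi$ can carry flow $f$ at potential difference $x$ when $f\in\partial\varphi(x)$. The relations obtained in this way are exactly the maximal monotone relations that contain the origin. They need not be smooth, single-valued or symmetric.

A *network* $N$ *over* a set $\mathcal R$ of laws is a finite graph with $k$ distinct terminals, in which each edge $e=(i,j)$ has an orientation and a law $\varphi_e\in\mathcal R$. Its *response* at terminal potentials $v\in\mathbb R^k$ is

$$E_N(v)=\min\Big\{\sum_{e=(i,j)}\varphi_e(u_i-u_j):\ u=v\text{ on the terminals}\Big\}.$$

We call the sum the *cost* of $u$. *Clipping* $u$ to an interval that contains the terminal potentials does not increase the cost, so the minimum is attained. The subgradients of $E_N$ at $v$ are the terminal flows of the equilibria with terminal potentials $v$ (Rockafellar 1984). Two networks are *equivalent* if they have the same response.

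Three families of laws play a special part. Below, $x_\pm=\max\{\pm x,0\}$, all parameters lie in $[0,\infty]$, and $0\cdot\infty=0$.

**F1:** *shortest path laws:* $\varphi=0$ on $[-d^-,d^+]$ and $\varphi=\infty$ elsewhere;

**F2:** *maximum flow laws:* $\varphi(x)=c^+x_++c^-x_-$;

**F3:** *linear laws:* $\varphi(x)=cx^2/2$, where $c$ is the *conductance* and $1/c$ the *resistance*.

A *power law* of exponent $p\in(1,\infty)$ is a law $c^+x_+^p+c^-x_-^p$.

Within each of **F1–F3**, every network is equivalent to one whose size depends only on $k$. This follows from the table of terminal distances, from the mimicking networks of Hagerup, Katajainen, Nishimura and Ragde (1998), and from Kron (1939) reduction, respectively. The symmetric members of each family also admit series, parallel, delta-wye and wye-delta transformations; see Akers (1960) for **F1** and **F2**. Feo and Provan (1993) placed the three problems in the common setting of potential-flow relations, and solved them on two-terminal planar graphs with $O(n^2)$ transformations. Aranguri, Chang and Fridman (2022) lowered this number to $O(n^{3/2})$. Feo and Provan remarked that the equations of a delta-wye transformation usually cannot be solved for general relations. They did not determine which other problems the method covers.

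The negative results known to us concern power laws. Kalman and Krauthgamer (2021) show that $p$-norm flow metrics have a local wye-delta transformation only for $p=1,2,\infty$. Klimm, Pfetsch, Raber and Skutella (2023) show that three-terminal gas networks cannot be reduced to gas networks of bounded size. Chen (2026) extends this to symmetric power laws of every exponent $p\ne2$, using the graphs $K_{3,n}$. In these results the replacement must obey the same kind of law as the original. This leaves open whether a larger set of laws would restore the reduction, as it always does for two terminals. Van der Schaft, Besselink and Huijzer (2024) give sufficient conditions for a reduction in which new laws are allowed.

We settle the question for all sets of laws, and we allow replacements much more general than networks. A function $F$ on $\mathbb R^k$ has a *separable description of size* $m$ if

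$$F(v)=\ell(v)+\inf\Big\{\sum_{e=1}^m\psi_e(x_e):\ (v,x)\in W\Big\},\tag{1}$$

where $\ell$ is affine, $W$ is an affine subspace of $\mathbb R^{k+m}$, and the $\psi_e$ are closed proper convex functions on $\mathbb R$. The response of any network with at most $m$ edges has such a description, whatever its laws, and even if it contains ideal transformers. The size is preserved by affine substitutions, multiplication by positive constants, and addition of affine functions.

Theorem 1 shows that if $\mathcal R$ lies in none of **F1–F3**, then planar four-terminal networks over $\mathcal R$ have no separable descriptions of bounded size. Three terminals suffice unless $\mathcal R$ consists of power laws with a common exponent. Theorem 2 is the resulting classification. Corollary 1 shows that every set of laws closed under the transformations of the delta-wye method lies in one of **F1–F3**.

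The proof is a counting argument of the kind introduced by Vitushkin (1954) for Hilbert's thirteenth problem. Up to an error $\varepsilon$, a separable description of bounded size holds $O(\varepsilon^{-1/2})$ bits. We show that ladder networks built from any other set of laws can hold on the order of $\varepsilon^{-8/15}$ bits. Chen also compares covering numbers, in a setting with finitely many parameters per edge. Our nearly orthogonal ridge functions follow an idea of Makovoz (1996) and Siegel and Xu (2024), and Lemma 4 uses the reproducing formula of Calderón (1964).

## 1. LIMITS OF NETWORKS

For a law or a response $E$, and $M>0$, put

$$E^M(v)=\min_{v'}\{E(v')+M\|v-v'\|_1\}.$$

We write $E_n\to E$ if $E_n^M$ converges pointwise to $E^M$ for every $M$. Since $E^M(v)$ is $M$-Lipschitz in $v$ and concave in $M$, it suffices to test rational $v$ and $M$. This convergence is therefore metrizable.

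**Lemma 1.**

i. *If the laws on the edges of a fixed graph converge, then so do the responses.*

ii. *If $E_n\to E$ and $E$ is finite on a neighborhood of a closed cube $B$, then $E_n$ converges to $E$ uniformly on $B$.*

**Proof.** i. The value $E_N^M(v)$ is the minimum, over all $u$, of the cost of $u$ plus $M$ times the $\ell_1$ distance from $v$ to the terminal values of $u$. We claim that it is unchanged when each $\varphi_e$ is replaced by $\varphi_e^L$, where $L=kM$. Clearly it does not increase.

Conversely, take any $u$, and for $e=(i,j)$ let $x_e=u_i-u_j$. Write $\varphi_e^L(x_e)=\varphi_e(y_e)+L|x_e-y_e|$ with $y_e$ between $0$ and $x_e$. Choose an interval of length $|x_e-y_e|$ between $u_i$ and $u_j$. Let $T$ be the Lipschitz function with $T(0)=0$ that has slope $0$ on the chosen intervals and slope $1$ elsewhere. Then $T(u_i)-T(u_j)$ lies between $0$ and $y_e$, and $T$ moves each point by at most $\sum_e|x_e-y_e|$. Using $T\circ u$ in the original problem proves the claim.

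By clipping we may keep $u$ in a bounded box. The functions $\varphi_e^L$ converge uniformly on bounded intervals, so the minima converge.

ii. Let $E\le K$ on a cube $B'$ that contains $B$ in its interior. For each $M$ and all large $n$ we have $0\le E_n^M\le K+1$ on $B'$. The subgradients of $E_n^M$ on $B$ then have maximum norm at most a number $K'$ independent of $M$. Take $M>K'$. For $v\in B$ and $v'\ne v$,

$$E_n(v')+M\|v-v'\|_1\ge E_n^M(v)+(M-K')\|v-v'\|_1>E_n^M(v).$$

Hence $E_n^M=E_n$ on $B$, and likewise $E^M=E$ on $B$. The functions $E_n^M$ converge uniformly there. ∎

For $a,b>0$, the *rescaling* $ab\,\varphi(x/b)$ of $\varphi$ multiplies flows by $a$ and potentials by $b$. Its $M$-transform is $ab\,\varphi^{M/a}(x/b)$, so it depends continuously on $\varphi$ and on $(a,b)$. Rescaling all edges of a network rescales its response in the same way. Integer rescalings are obtained by connecting copies of an edge in series and in parallel.

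Let $\overline{\mathcal R}$ be the closure of the set of rational rescalings of the laws of two-terminal series-parallel networks over $\mathcal R$. By taking common denominators and applying Lemma 1, we see that $\overline{\mathcal R}$ is closed under series and parallel connection, reversal, rescaling and limits.

An *expansion* of a graph is a network over $\mathcal R$ obtained by replacing each edge with a series-parallel network. The same reasoning gives the following fact.

(∗) *The response of any network over $\overline{\mathcal R}$ is a limit of rescaled responses of expansions of its graph.*

Suppose $\varphi\in\overline{\mathcal R}$ is twice continuously differentiable near some $x>0$, with $\varphi'(x)>0$ and $\varphi''(x)>0$. We call $x\varphi''(x)/\varphi'(x)$ an *elasticity* of $\mathcal R$. Rescaling moves the point $(x,\varphi'(x))$ to any prescribed point of the open positive quadrant and preserves the elasticity there.

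**Lemma 2.** *If $\mathcal R$ lies in neither* **F1** *nor* **F2**, *then it has an elasticity. If, in addition, it has only one elasticity $\theta$, then it consists of power laws of exponent $1+\theta$.*

**Proof.** Assume that the set $\Theta$ of elasticities has at most one element. Take $\varphi\in\overline{\mathcal R}$ and let $D=\sup\{x:\varphi(x)<\infty\}$. For a smooth probability density $w$ supported in $(1/2,1)$, put

$$\varphi_w(x)=\int\varphi(\lambda x)w(\lambda)\,d\lambda .$$

The function $\varphi(\lambda x)$ is nondecreasing and left-continuous in $\lambda$, so the dyadic lower sums of this integral increase to $\varphi_w$. These sums are parallel connections of rescalings of $\varphi$. An increasing limit of laws is a limit in our sense, because the minimum defining $\varphi^M(x)$ may be taken over a fixed compact interval. Thus $\varphi_w\in\overline{\mathcal R}$.

The law $\varphi_w$ is smooth on $(0,D)$. On the subinterval where $\varphi_w'>0$, the function $x\varphi_w''/\varphi_w'$ is continuous with values in $\Theta\cup\{0\}$. It is therefore a constant $e$, and $\varphi_w'$ is a multiple of $x^e$ there. By continuity, this subinterval is empty or all of $(0,D)$. Letting $w$ concentrate at $1$, we obtain

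$$\varphi(x)=cx^{1+e}\quad(0<x<D),\qquad c\ge0,\quad e\in\Theta\cup\{0\}.\tag{2}$$

The same argument applies to the conjugates $\varphi^*$. Indeed, they add under series connection, their elasticities are the reciprocals of those in $\Theta$, and increasing limits are justified by the formula $\varphi^M(x)=\max_{|f|\le M}\{fx-\varphi^*(f)\}$. If $0<D<\infty$ and $c>0$, then $\varphi^*(f)=Df-\varphi(D)$ for large $f$, with $\varphi(D)>0$. This is not a multiple of a power of $f$, so the case cannot occur.

On $(0,\infty)$, then, each member of $\overline{\mathcal R}$ is identically $0$, identically $\infty$, or of one of three types:

- zero up to some finite $D>0$ and infinite beyond;
- $cx$, with $0<c<\infty$;
- $cx^{1+\theta}$, with $0<c<\infty$ and $\Theta=\{\theta\}$.

A sum of two functions of different types is not on this list. Since $\overline{\mathcal R}$ is closed under sums and reversal, only one type occurs on either half-line. The first two types give **F1** and **F2**, and the lemma follows. ∎

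## 2. LADDER NETWORKS

In this section $\mathcal R$ lies in none of **F1–F3**. Fix a law $\varphi\in\mathcal R$ that is not linear, and connect it in series with a unit resistance:

$$G(x)=\min_y\{\varphi(y)+(x-y)^2/2\}.$$

The derivative $G'$ is Lipschitz, and $g=G''$ takes values in $[0,1]$. The function $g$ is not almost everywhere constant, because $G^*(f)=\varphi^*(f)+f^2/2$ and $\varphi$ is not linear. For $\lambda\ne0$ and $t\in\mathbb R$ put

$$G_{\lambda,t}(x)=\lambda^{-2}\,[\,G(t+\lambda x)-G(t)-\lambda xG'(t)\,].$$

A *rung law* is a function $\int G_{\lambda,t}\,d\mu(\lambda,t)$, where $\mu$ is a finite nonnegative measure. It is finite, its derivative is Lipschitz and vanishes at $0$, and its second derivative is $\int g(t+\lambda x)\,d\mu$ almost everywhere.

A *ladder* has two paths $a_0,\dots,a_{n+1}$ and $b_0,\dots,b_{n+1}$, called *rails*. The edges $a_ja_{j+1}$ and $b_jb_{j+1}$ are linear, with the same conductance $c_j\in(0,\infty)$. For $1\le j\le n$ there is an edge $(a_j,b_j)$ with a rung law. We use two versions.

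- A *four-terminal ladder* has the ends of the rails as its terminals.
- A *three-terminal ladder of ratio $r$* has a further vertex $o$, joined to $a_0$ by resistance $1$ and to $b_0$ by resistance $r$. Its terminals are $o,a_{n+1},b_{n+1}$.

A *truncated ladder* is the graph obtained from either version by replacing each of $a_1,\dots,a_n$ with a triangle $a_j^-a_j^+d_j$. The vertices $a_j^\pm$ take over the two rail edges, and $d_j$ is joined to $b_j$. Its expansions are planar, with all terminals on the outer face.

Ladders are not networks over $\mathcal R$. The next lemma shows that they describe the behavior of such networks near suitable equilibria. Call a finite convex function on $\mathbb R^k$, where $k=3$ or $4$, *attainable* if on every cube it is a uniform limit of functions

$$c\,E_N(v^0+\eta v)+\ell(v).$$

Here $c,\eta>0$, $v^0\in\mathbb R^k$, $\ell$ is affine, and $N$ is an expansion of a $k$-terminal truncated ladder. A finite pointwise limit of attainable functions is attainable, by convexity.

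**Lemma 3.** *Let $\theta$ and $\theta'$ be elasticities of $\mathcal R$, not necessarily distinct. The responses of all four-terminal ladders, and of all three-terminal ladders of ratio $\theta/\theta'$, are attainable.*

**Proof.** We first make three approximations, each justified by Lemma 1. A rung law is a locally uniform limit of finite positive combinations of the $G_{\lambda,t}$, so we may assume that each rung is a bundle of parallel edges of this kind. Next, the edges of a bundle can be pulled apart by inserting small equal resistances in both rails. We may thus assume that the $j$th rung has law $\mu_jG_{\lambda,t}$, where $\mu_j>0$ and $(\lambda,t)$ depends on $j$.

Put $f=G'(t)$ and $y^0=t-f$. Then $f\in\partial\varphi(y^0)$, and

$$G(t+z)-G(t)-fz=\min_y\{\varphi(y^0+y)-\varphi(y^0)-fy+(z-y)^2/2\}.$$

The rung is therefore equivalent to a linear edge $a_jd_j$ of conductance $\mu_j$, followed by a *special* edge $(d_j,b_j)$ with law

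$$\chi_j(x_j+x)-\chi_j(x_j)-f_jx,\qquad \chi_j\in\overline{\mathcal R},\quad f_j\in\partial\chi_j(x_j).\tag{3}$$

For the third approximation, split $a_j$ into $a_j^-$ and $a_j^+$. Join each of them to $d_j$ with conductance $\mu_j/2$, and join them to each other with conductance $1/(2\tau)-\mu_j/4$. Subtract $\tau$ from the resistance of each of the two adjoining rail edges. As $\tau\to0$ the response tends to that of the ladder. It suffices to treat the network $N^0$ obtained with a fixed small $\tau$. Its graph is a truncated ladder, and its nonspecial edges $e$ are linear, with conductances $c_e$.

We now choose a base state. Let $u^0(a_0)=u^0(b_0)=1$, and let $u^0(o)=0$ if $o$ is present. Put

$$u^0(b_{j+1})=u^0(b_j)+1/c_j,\qquad u^0(d_j)=u^0(b_j),\qquad u^0(a_j^\pm)=u^0(b_j)\pm\tau,$$

and $u^0(a_{n+1})=u^0(b_{n+1})$. The special edges have potential difference zero. Each linear edge, suitably oriented, has a difference $X_e>0$.

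Put $\theta_e=\theta$ on every linear edge, except that $\theta_e=\theta'$ on $ob_0$. Let $F_e=c_eX_e/\theta_e$. This is a flow of value $1/\theta$ along each rail, divided between the two routes through each triangle. It is conserved at all nonterminals, including $b_0$ in the three-terminal case, because $r=\theta/\theta'$.

Let $\xi$ be the potential equal to $x_j$ at $d_j$ and zero elsewhere, and let $\xi_e$ be its difference across $e$. The linear edges connect every vertex to a terminal. Hence there is a flow $h_e$ on the linear edges which, together with the flows $f_j$ on the special edges, is conserved at all nonterminals.

For small $\eta>0$, define a network $N_\eta$ over $\overline{\mathcal R}$ on the same graph. The $j$th special edge receives the law $\eta^2\chi_j(x/\eta)$. A linear edge $e$ receives a rescaling of a fixed law that exhibits the elasticity $\theta_e$. The rescaling is chosen to move the point where this elasticity occurs to

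$$(X_e+\eta\xi_e,\ F_e+\eta h_e).$$

The second derivative there is $\theta_e(F_e+\eta h_e)/(X_e+\eta\xi_e)$, which tends to $c_e$. The rescaling factors have finite positive limits as $\eta\to0$.

Expand the cost of $u^0+\eta\xi+\eta u$ in $N_\eta$. Use the subgradient $\eta f_j$ on each special edge and the derivative $F_e+\eta h_e$ on each of the others. These flows are conserved, so the first-order terms depend only on the terminal values of $u$. The cost is thus an affine function of those values plus

$$\eta^2\sum_{e=(i,j)}\varphi_e^\eta(u_i-u_j),$$

where each $\varphi_e^\eta$ is a law. On a special edge $\varphi_e^\eta$ is exactly (3). On any other edge it tends to $c_ex^2/2$ uniformly on bounded intervals, by Taylor's formula.

Let $v^\eta$ be the terminal values of $u^0+\eta\xi$. By clipping, $\eta^{-2}E_{N_\eta}(v^\eta+\eta v)$, less an affine function of $v$, tends to the finite function $E_{N^0}(v)$ uniformly on every cube. In particular it is finite near any given cube once $\eta$ is small. Fact (∗) and Lemma 1ii now replace $N_\eta$ by expansions. ∎

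We next show that rung laws can be prescribed freely near a linear law. For a function $h$ on $\mathbb R$, write

$$\|h\|=\sup|h|+\sup|h'|+\sup_{x\ne y}\frac{|h'(x)-h'(y)|}{|x-y|^{1/8}}.$$

**Lemma 4.** *For every $R>0$ there is a $\delta>0$ such that, whenever $\|h\|\le\delta$, some rung law has second derivative $1+h$ on $[-R,R]$.*

**Proof.** Let $\mathcal K$ be the convex cone of second derivatives of rung laws. It is invariant under translations, dilations and reflection of the argument. Constants $C$ below may depend on $g$ and $R$.

Choose a smooth probability density $w$ with compact support in $(0,\infty)$, so concentrated near $1$ that

$$U(x)=\int g(\lambda x)w(\lambda)\,d\lambda$$

is not constant. The Fourier transform $\widehat U$ is a multiplicative convolution of the distribution $\widehat g$ with a test function, so it is smooth away from $0$. Since $U$ is bounded and nonconstant, $\widehat U$ is not supported at $0$. Thus $\widehat U$ has no zeros on some open interval $J\subset(0,\infty)$, or on $-J$.

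Choose a smooth even $\alpha\ge0$, compactly supported in $J\cup-J$, with $\int_0^\infty\alpha(s)\,ds/s=1$. Let $\rho$ be the real Schwartz function with $\widehat\rho=\alpha/\widehat U$. All moments of $\rho$ vanish, and $U*\rho$ has Fourier transform $\alpha$.

Let $h$ be supported in $[-R-1,R+1]$, with $\|h\|\le1$, and put

$$\nu(\lambda,t)=\int\lambda\rho(\lambda(t-y))\,h(y)\,dy\qquad(\lambda>0).$$

For $\lambda\le1$, the decay of $\rho$ gives

$$|\nu|\le C\lambda(1+\lambda^2t^2)^{-3/4}\le C\lambda^{-1/2}(1+t^2)^{-3/4}.$$

For $\lambda\ge1$, the vanishing moments give $|\nu|\le C\lambda^{-9/8}$. If also $|t|\ge2R+2$, the decay of $\rho$ gives $|\nu|\le C\lambda^{-2}|t|^{-3}$. Altogether,

$$|\nu(\lambda,t)|\le\omega(\lambda)(1+t^2)^{-3/4},\qquad \omega(\lambda)=C\min\{\lambda^{-1/2},\lambda^{-9/8}\},$$

and $\omega$ is integrable on $(0,\infty)$. We then have

$$h(x)=\int_0^\infty\!\!\int U(\lambda(x-t))\,\nu(\lambda,t)\,dt\,d\lambda.\tag{4}$$

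Indeed, the inner integral has Fourier transform $\lambda^{-1}\alpha(s/\lambda)\widehat h(s)$. The truncated outer integrals therefore converge to $h$ in $L^2$, and by our estimate they also converge uniformly.

The coefficients in (4) have both signs, so we add a fixed background. For $L\ge1$ put

$$P(t)=(1+t^2/L^2)^{-3/4},\qquad V(x)=\int_0^\infty[U(\lambda x)+U(-\lambda x)]\,\omega(\lambda)\,d\lambda,\qquad B=V*P.$$

Since $\omega P+\nu\ge0$, formula (4) shows that $B+h\in\mathcal K$ for every $h$ as above.

The function $B$ is smooth and even, with $B(0)>0$, and

$$|B''|\le\sup|V|\int|P''|\le C/L.$$

Fix a smooth $\zeta$ that equals $1$ on $[-R,R]$ and is supported in $[-R-1,R+1]$. As $B'(0)=0$, the function $h_1=-2\zeta\,(B-B(0))$ has $\|h_1\|\le C/L$. Fix $L$ so large that $\|h_1\|\le1$.

Now let $h$ be any function of sufficiently small norm. Then $\mathcal K$ contains

$$(B+h_1)+(B+2B(0)\zeta h),$$

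which equals $2B(0)(1+h)$ on $[-R,R]$. Division by $2B(0)$ completes the proof. ∎

## 3. THE LOWER BOUND

Let $S=[-\pi,\pi]^2$ and $S'=[-2\pi,2\pi]^2$. A family of functions is *$\varepsilon$-separated* if any two members differ by more than $\varepsilon$ somewhere on $S$.

We use the following theorem of Bronshtein (1976). For fixed $C$, the $C$-Lipschitz convex functions on $[-1,1]$ that vanish at $0$ can be covered by $\exp(O(\varepsilon^{-1/2}))$ balls of radius $\varepsilon$ in the uniform norm.

**Lemma 5.** *For all $m$ and $K$ there is a $C$ with the following property. Let $0<\varepsilon<1$, and consider an $\varepsilon$-separated family of functions on $\mathbb R^2$, each having a separable description of size $m$ and satisfying $|F|<K$ on $S'$. Then the family has at most $\exp(C\varepsilon^{-1/2})$ members.*

**Proof.** We may assume that the family is finite. Constants below depend only on $m$ and $K$.

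We first smooth the descriptions. In (1), replace $\psi_e(x)$ by

$$\min_y\{\psi_e(y)+(x-y)^2/(2\kappa)\}+\tau x^2 .$$

As $\kappa\downarrow0$ the minima increase to those for $\psi_e(x)+\tau x^2$, by coercivity and lower semicontinuity. As $\tau\downarrow0$ the latter decrease to the original infima. Pointwise convergence of finite convex functions on $S'$ is uniform on $[-4,4]^2$. We may therefore assume that every $\psi_e$ is differentiable and strongly convex, that $|F|<K$ on $[-4,4]^2$, and that the family is still $\varepsilon$-separated. The subgradients of $F$ on $S$ are then bounded.

The subspace $W$ projects onto $\mathbb R^2$. For each $v$ there is a unique minimizer $x(v)$ in (1), and it depends continuously on $v$. Put $f_e(v)=\psi_e'(x_e(v))$. By optimality there is a vector $q(v)\in\mathbb R^2$ such that

$$f(v)\cdot(x'-x(v))=q(v)\cdot(v'-v)\qquad\text{for all }(v',x')\in W.\tag{5}$$

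It follows that $q(v)$ is a subgradient of $F-\ell$ at $v$.

Subtract from each $\psi_e$ its tangent line at $x_e(0)$, and translate the coordinates so that $x(0)=0$. By (5), this changes the infimum by an affine function, which we absorb in $\ell$. Now $W$ is a linear subspace, each $\psi_e$ is a law, and $\ell$ supports $F$ at $0$. In particular, the coefficients of $\ell$ and the vectors $q(v)$, $v\in S$, are bounded. Also, (5) now says that $(-q(v),f(v))$ is orthogonal to $W$.

For $v,v'\in S$, two applications of (5) give

$$\sum_e(f_e(v)-f_e(v'))(x_e(v)-x_e(v'))=(q(v)-q(v'))\cdot(v-v')\le C.$$

Every term on the left is nonnegative. Let $[\alpha_e,\beta_e]\ni0$ be the range of $x_e$ on $S$. Taking $v$ and $v'$ where its ends are attained, we get

$$(\beta_e-\alpha_e)(\psi_e'(\beta_e)-\psi_e'(\alpha_e))\le C.$$

Unless this range is $\{0\}$, change the unit of $x_e$ so that it has length $1$. Then $|x_e(v)|\le1$ and $|f_e(v)|\le C$ on $S$. Let $\widetilde\psi_e$ agree with $\psi_e$ on the range and follow its tangent lines outside. This is a $C$-Lipschitz convex function that vanishes at $0$.

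Let $\Lambda$ be a constant bounding the Euclidean norm of $(-q(v),f(v))$ on $S$. For $v\in S$ we claim that

$$F(v)=\ell(v)+\min_{x\in[-1,1]^m}\Big\{\sum_e\widetilde\psi_e(x_e)+\Lambda\operatorname{dist}((v,x),W)\Big\}.\tag{6}$$

The choice $x=x(v)$ gives the value $F(v)$. For any other $x$, convexity and orthogonality give

$$\sum_e\widetilde\psi_e(x_e)\ge F(v)-\ell(v)+(-q(v),f(v))\cdot(v,x)\ge F(v)-\ell(v)-\Lambda\operatorname{dist}((v,x),W),$$

which proves (6).

The right side of (6) is Lipschitz in the coefficients of $\ell$, in the matrix of the orthogonal projection onto $W^\perp$, and in the $\widetilde\psi_e$ under the uniform norm. The first two range over bounded sets of bounded dimension. Bronshtein's theorem covers the third, and the lemma follows. ∎

**Lemma 6.** *Suppose $\mathcal R$ lies in none of* **F1–F3**. *Consider either four-terminal ladders, or three-terminal ladders of a fixed ratio $r\ne1$. There is a $K$ such that, for all large $n$, there are at least $2^{n^2/10}$ such ladders $L_\sigma$ and a linear map $s\mapsto v(s)$ on $\mathbb R^2$ with the following property. The functions $F_\sigma(s)=E_{L_\sigma}(v(s))$ satisfy $|F_\sigma|<K$ on $S'$ and are $\tfrac14n^{-15/4}$-separated.*

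**Proof.** We start from a ladder $L_0$ with linear rungs. For $0\le j\le n+1$ put $z_j=5-(j/n)^2\in[1,5]$. Let $c_j=nz_jz_{j+1}$, and give the $j$th rung conductance $z_j/n$. Each rail has total resistance at most $2$.

For $s=(s_1,s_2)$ put $w_j=s_1+js_2/n$ and $y_j=w_j/z_j$. Direct calculation gives

$$D_j:=c_j(y_{j+1}-y_j)=z_js_2+(2j+1)w_j/n,\qquad D_j-D_{j-1}=2(z_j/n)y_j.$$

Hence, for any $\bar u_0$ and $I$, the potentials

$$u(a_j)=\bar u_j+y_j/2,\qquad u(b_j)=\bar u_j-y_j/2,\qquad \bar u_{j+1}=\bar u_j+I/c_j$$

conserve flow at $a_j$ and $b_j$ for $1\le j\le n$. With four terminals, take $\bar u_0=I=0$. With three, take $u(o)=0$. Conservation at $a_0$ and $b_0$ then reads

$$\bar u_0+y_0/2=I+D_0/2,\qquad \bar u_0-y_0/2=r(I-D_0/2).$$

As $r\neq1$, these equations determine $\bar u_0$ and $I$ as linear functions of $s$.

In both cases $u$ is an equilibrium of $L_0$, and its terminal values define $v(s)$. For $s\in S'$, all potentials lie in an interval $[-b,b]$ independent of $n$. The rail flows $I\pm D_j/2$ are bounded as well, and hence so is $F_0(s)=E_{L_0}(v(s))$.

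Next we choose the perturbations. For a sign matrix $\sigma=(\sigma_{jl})$, with $1\le j\le n<l\le2n$, put

$$T_j(w)=\sum_l\sigma_{jl}\cos lw .$$

For large $n$, at least half of all possible rows satisfy $\sup|T_j|\le4\sqrt{n\log n}$. This follows from Hoeffding's inequality at $n^3$ equally spaced points of a period and the bound $|T_j'|\le2n^2$. So at least $2^{n^2-n}$ matrices have only such rows. A Hamming ball of radius $n^2/4$ contains at most $2^{0.82n^2}$ matrices. We can therefore select at least $2^{n^2/10}$ of them, any two differing in at least $n^2/4$ entries.

Put $\beta=n^{-15/4}$ and

$$P_j(y)=(\beta/n)\,[\,T_j(z_jy)-T_j(0)\,].$$

The function $z_jy^2/(2n)+P_j(y)$ vanishes at $0$ together with its derivative. Its second derivative is $(z_j/n)(1+h_j)$, where $h_j(y)=\beta z_jT_j''(z_jy)$. Bernstein's inequality gives $\sup|T_j^{(i)}|\le(2n)^i\sup|T_j|$. Interpolating between $i=3$ and $i=4$, we obtain

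$$\|h_j\|=O(\beta n^{25/8}\sqrt{n\log n})=O(n^{-1/8}\sqrt{\log n}).$$

By Lemma 4, for large $n$ there is a rung law equal to $z_jy^2/(2n)+P_j(y)$ on $[-2b,2b]$. Let $L_\sigma$ be the ladder with these rung laws and the rails of $L_0$.

Let $\Lambda$ be the sum of the Lipschitz constants of the $P_j$. Then $\Lambda=O(\beta n^{3/2}\sqrt{\log n})$. For $s\in S'$, clipping lets us compute $F_\sigma(s)$ using potentials $u+d$ in $[-b,b]$, where $d$ vanishes at the terminals.

Put $\Delta=\max|d|$. Every vertex is joined to a terminal by resistance at most $2$, so the cost of $u+d$ in $L_0$ is at least $F_0(s)+\Delta^2/4$. Passing from $u$ to $u+d$ changes the sum of the $P_j$ by at most $2\Lambda\Delta$. Minimizing over $\Delta$ for one bound, and taking $d=0$ for the other, we get

$$-4\Lambda^2\le F_\sigma(s)-F_0(s)-\sum_jP_j(y_j)\le0.\tag{7}$$

Here $\Lambda^2=O(\beta n^{-3/4}\log n)=o(\beta)$. Since also $\sum_j|P_j|=o(1)$, the $F_\sigma$ are uniformly bounded on $S'$.

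Finally, let $\sigma$ and $\sigma'$ be distinct selected matrices. Put $\delta_{jl}=\sigma_{jl}-\sigma'_{jl}$, so that $\sum\delta_{jl}^2\ge n^2$. By (7), $F_\sigma-F_{\sigma'}=(\beta/n)Z+o(\beta)$ uniformly on $S$, where

$$Z(s)=\text{const}+\sum_{j,l}\delta_{jl}\cos(ls_1+ljs_2/n).$$

Integrating first in $s_1$ gives

$$\int_SZ^2\ge\pi\sum_l\int_{-\pi}^{\pi}\Big|\sum_j\delta_{jl}e^{iljs_2/n}\Big|^2ds_2\ge\pi^2\sum_{j,l}\delta_{jl}^2.$$

The last step holds because $[-\pi,\pi]$ contains a full period, whose length $2\pi n/l$ is at least $\pi$. Thus $\sup_S|Z|\ge n/2$. The two functions differ somewhere by at least $\beta/2-o(\beta)>\beta/4$. ∎

**Theorem 1.** *Let $\mathcal R$ be a set of laws that lies in none of* **F1–F3**, *and let $m$ be a positive integer.*

i. *There is a planar four-terminal network over $\mathcal R$ whose response has no separable description of size $m$.*

ii. *If $\mathcal R$ does not consist of power laws with a common exponent, there is such a network with three terminals.*

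iii. *In every case, there is a planar three-terminal network over $\mathcal R$ that is not equivalent to any network of at most $m$ edges with power laws, of any exponents.*

*All these networks can be taken to be expansions of truncated ladders.*

**Proof.** By Lemma 2, $\mathcal R$ has an elasticity, and in part ii it has two distinct elasticities $\theta,\theta'$. Use four-terminal ladders for part i, and three-terminal ladders of ratio $\theta/\theta'\ne1$ for part ii.

Suppose that the responses of all expansions of the corresponding truncated ladders have separable descriptions of size $m$. By Lemma 3, each function $F_\sigma$ of Lemma 6 is a uniform limit on $S'$ of functions with such descriptions. Sufficiently close approximations remain bounded by $K$ and $\frac14n^{-15/4}$-separated. Lemma 5 then gives

$$2^{n^2/10}\le\exp(2Cn^{15/8}),$$

with $C$ independent of $n$. This is false for large $n$, which proves i and ii.

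For part iii take $\theta=\theta'$. Consider the three-terminal ladder of ratio $1$ with one rung and all conductances equal to $1$. At terminal potentials $(0,7s/4,-7s/4)$, the rung has potential difference $s$, and the response is $\kappa s^2$ for a constant $\kappa$.

For a large integer $l$, Lemma 4 provides a rung law equal to $y^2/2+l^{-4}(\cos ly-1)$ on $[-4\pi,4\pi]$. With this law, the argument for (7) applies with $\Lambda=l^{-3}$. The response becomes

$$\kappa s^2-l^{-4}+l^{-4}\cos ls+O(l^{-6})\qquad(|s|\le\pi).$$

By Lemma 3, there are an expansion $N$, vectors $v^0,v^1$ and a quadratic polynomial $Q$ such that

$$\{s\in[-\pi,\pi]:\ E_N(v^0+sv^1)>Q(s)\}\tag{8}$$

has at least $l$ components.

Now let $N$ range instead over networks with at most $m$ edges and power laws. Apart from isolated nonterminals, there are finitely many graphs. The sets (8) form a family definable in the real field with exponentiation, with the coefficients and exponents of the laws, $v^0$, $v^1$ and $Q$ as parameters. This structure is o-minimal (Wilkie 1996). In an o-minimal structure, the members of a definable family have a uniformly bounded number of components (van den Dries 1998, Chapter 3). Taking $l$ larger than this bound proves iii. ∎

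## 4. AN APPLICATION TO NETWORK REDUCTION AND THE DELTA-WYE METHOD

**Theorem 2.** *For any set $\mathcal R$ of laws, the following statements are equivalent.*

i. *$\mathcal R$ lies in one of* **F1–F3**.

ii. *For every $k$ there is an $m$ such that every $k$-terminal network over $\mathcal R$ is equivalent to a network with at most $m$ edges and arbitrary laws.*

iii. *For some $m$, the response of every planar four-terminal network over $\mathcal R$ has a separable description of size $m$.*

iv. *There are a set of laws $\mathcal S\supseteq\mathcal R$ and an $m$ such that every planar three-terminal network over $\mathcal S$ is equivalent to a network over $\mathcal S$ with at most $m$ edges.*

**Proof.** That i implies ii and iv is classical, with $\mathcal S$ the family containing $\mathcal R$. For **F3**, Kron reduction leaves at most one edge for each pair of terminals. For **F1**, the response is zero if each difference $v_i-v_j$ is at most the directed distance from $i$ to $j$, and is infinite otherwise. A complete graph on the terminals therefore suffices.

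For **F2**, the response is the integral over $t$ of the minimum capacity of a directed cut separating $\{i:v_i>t\}$ from the other terminals. Choose a minimum cut for each subset of the terminals, and merge the vertices that no chosen cut separates. This preserves all the minimum capacities and leaves at most $2^{2^k}$ vertices (Hagerup et al. 1998). Parallel edges are then combined.

Clearly ii implies iii, and iii implies i by Theorem 1i. Finally, suppose that iv holds and that $\mathcal S$ lies in none of the three families. If $\mathcal S$ consists of power laws with a common exponent, this contradicts Theorem 1iii. Otherwise it contradicts Theorem 1ii. ∎

A *wye* is a star with three terminal leaves and a nonterminal center, and a *delta* is a triangle on three terminals.

**Corollary 1.** *Let $\mathcal R$ be a set of laws such that any two edges over $\mathcal R$, in series or in parallel, are equivalent to one edge over $\mathcal R$. Suppose that at least one of the following holds:*

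i. *every delta over $\mathcal R$ is equivalent to a wye over $\mathcal R$;*

ii. *every wye over $\mathcal R$ is equivalent to a delta over $\mathcal R$.*

*Then $\mathcal R$ lies in one of* **F1–F3**.

**Proof.** We show that every expansion of a three-terminal truncated ladder is equivalent to a three-edge network over $\mathcal R$. The conclusion then follows from parts ii and iii of Theorem 1, as in the last proof. Series and parallel reductions first undo the expansion and remove $a_0$ and $b_0$.

In case i, turn each triangle $a_j^-a_j^+d_j$ into a wye. Series reductions then leave an untruncated ladder. Repeatedly turn the triangle nearest to $o$ into a wye and make the available series reductions. Each step removes one rung, and a wye remains at the end.

In case ii, eliminate $d_j,a_j^-,b_j,a_j^+$ in this order for $j=1,\dots,n$, combining parallel edges after each step. Each of these vertices has exactly three neighbors when its turn comes. A delta remains at the end. ∎

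Conversely, the symmetric laws in each of **F1–F3** satisfy both i and ii, by the formulas collected by Feo and Provan. Their three examples are thus exactly the maximal sets of symmetric laws on which all the transformations can be carried out.

The minimum cost flow problem combines the first two examples. An undirected edge of length $d$ and capacity $c$ has law $c(|x|-d)_+$. For $c=d=1$ this is not a power law and belongs to none of the three families. Theorem 1ii therefore gives the following.

**Corollary 2.** *For every $m$ there is a planar three-terminal minimum cost flow network, with all lengths and capacities equal to one, that is not equivalent to any network with at most $m$ edges and arbitrary laws.*

The same conclusion holds for networks of identical pipes with head loss $f+f|f|$, and for networks that mix unit resistances with unit-capacity maximum flow edges. For gas pipes, with loss $f|f|$, it holds with four terminals.

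## 5. EXTENSIONS AND CONCLUSIONS

Among maximal monotone relations containing the origin, exact reduction to a size depending only on the number of terminals is possible for shortest path, maximum flow and linear electrical networks, and for no others. This is a statement about whole sets of laws, and it does not exclude particular nonlinear wyes that are equivalent to deltas. The dilogarithmic star-triangle relation of Bazhanov, Mangazeev and Sergeev (2007) is an example. Corollary 1 shows that such identities cannot be completed to a set of laws closed under all the transformations.

One case of the strongest form of the lower bound remains open. For three-terminal networks of power laws with a common exponent, we have excluded bounded replacements that use power laws, but not those that use arbitrary laws. Such a response is homogeneous and is determined by a function of one variable. The count in Lemma 5 therefore gives no contradiction.

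Our networks are obtained by successive limits, and the proof does not bound their size in terms of $m$. It would be useful to have such a bound for specific laws. We have also not treated relations that miss the origin, which model internal sources, or relations between vectors of flows and potentials. The multicommodity transformations discussed by Feo and Provan show that the vector case has further examples, and its classification is a natural next problem.

## REFERENCES

AKERS, S. B. 1960. The Use of Wye-Delta Transformations in Network Simplification. *Opns. Res.* **8**, 311–323.

ARANGURI, S., H.-C. CHANG AND D. FRIDMAN. 2022. Untangling Planar Graphs and Curves by Staying Positive. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

BAZHANOV, V. V., V. V. MANGAZEEV AND S. M. SERGEEV. 2007. Faddeev-Volkov Solution of the Yang-Baxter Equation and Discrete Conformal Symmetry. *Nucl. Phys. B* **784**, 234–258.

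BRONSHTEIN, E. M. 1976. ε-Entropy of Convex Sets and Functions. *Siberian Math. J.* **17**, 393–398.

CALDERÓN, A. P. 1964. Intermediate Spaces and Interpolation, the Complex Method. *Studia Math.* **24**, 113–190.

CHEN, Y. 2026. Exact Incompressibility and an Approximation Lower Bound for Three-Terminal Power-Law Networks. arXiv:2612.22878.

FEO, T. A., AND J. S. PROVAN. 1993. Delta-Wye Transformations and the Efficient Reduction of Two-Terminal Planar Graphs. *Opns. Res.* **41**, 572–582.

HAGERUP, T., J. KATAJAINEN, N. NISHIMURA AND P. RAGDE. 1998. Characterizing Multiterminal Flow Networks and Computing Flows in Networks of Small Treewidth. *J. Comput. Syst. Sci.* **57**, 366–375.

KALMAN, L., AND R. KRAUTHGAMER. 2021. Flow Metrics on Graphs. arXiv:2112.06916.

KLIMM, M., M. E. PFETSCH, R. RABER AND M. SKUTELLA. 2023. Reduction of Potential-Based Flow Networks. *Math. Opns. Res.* **48**, 2287–2303.

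KRON, G. 1939. *Tensor Analysis of Networks*. Wiley, New York.

MAKOVOZ, Y. 1996. Random Approximants and Neural Networks. *J. Approx. Theory* **85**, 98–109.

ROCKAFELLAR, R. T. 1984. *Network Flows and Monotropic Optimization*. Wiley, New York.

SIEGEL, J. W., AND J. XU. 2024. Sharp Bounds on the Approximation Rates, Metric Entropy, and $n$-Widths of Shallow Neural Networks. *Found. Comput. Math.* **24**, 481–537.

VAN DEN DRIES, L. 1998. *Tame Topology and O-Minimal Structures*. Cambridge University Press, Cambridge.

VAN DER SCHAFT, A., B. BESSELINK AND A.-M. HUIJZER. 2024. Kron Reduction of Nonlinear Networks. *IEEE Control Syst. Lett.* **8**.

VITUSHKIN, A. G. 1954. On Hilbert's Thirteenth Problem. *Dokl. Akad. Nauk SSSR* **95**, 701–704.

WILKIE, A. J. 1996. Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function. *J. Amer. Math. Soc.* **9**, 1051–1094.
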